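# A Short Proof of Shift-Differentiability for Scalar Balance Laws with On/Off-Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new proof of the theorem of Pfaff and Ulbrich that the entropy solution of a scalar balance law depends shift-differentiably on the switching times of an on/off-device. As in their work, the flux is uniformly convex, the source is affine in the state and vanishes near the device, and the off-switching points and the observed profile are nondegenerate. We differentiate a primitive of the state by means of one convexity inequality and Gronwall's lemma. The shock positions then follow from the implicit function theorem. No adjoint equation is needed for the theorem, and the adjoint gradient formula is derived afterwards. We also correct misprints in the original statement.

**Keywords:** optimal control; scalar balance law; shift-differentiability; generalized characteristics

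**AMS Subject Classification:** 49K20; 35L65; 49J50

## 1. Introduction

We study entropy solutions of

$$y_t+f(y)_x=g(t,x,y),\qquad y(0,\cdot)=u_I, \tag{1.1}$$

when the flux through $x=0$ is interrupted during finitely many time intervals, as at a traffic light. The end points $\sigma$ of these intervals are the controls, and a typical objective is

$$\hat J(\sigma)=\int_a^b\psi\big(y(\bar t,x;\sigma),y_d(x)\big)\,dx,\qquad \psi\in C^{1,1}_{\rm loc}(\mathbb R^2),\quad y_d\in BV(a,b). \tag{1.2}$$

Since shocks move with $\sigma$, the state is in general not differentiable in $L^1$. Variational calculi that account for this motion go back to Bressan and Marson [4] and Ulbrich [19, 20]. Pfaff and Ulbrich [17, Thm. 4.6] proved shift-differentiability for the switching problem under the assumptions recalled in §2 and §4; see also [15, 16].

Their proof treats eight classes of continuity points and uses the boundary characteristics of [14]. It first shows that shock positions are Lipschitz continuous. It then differentiates them with an averaged adjoint equation, solved on pieces of the shock funnel. This step rests on the existence and stability theory of reversible solutions [3, 19].

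We work instead with a primitive $U$ of $y$. Along a genuine characteristic of one solution, convexity bounds the difference of two primitives from above. Exchanging the solutions gives the bound from below. Gronwall's lemma then shows that $U$ is differentiable in $\sigma$ at every continuity point, whatever the shocks have done earlier (Proposition 5.1). This replaces both the adjoint analysis and the Lipschitz estimate for shocks. In addition, we write each off-phase as two Cauchy problems, which removes the boundary theory, and we give all characteristics a common parametrization, which leaves two cases instead of eight. We import only well-posedness [2, 11], Dafermos' results stated in Proposition 3.1, and Sard's theorem.

Several ingredients are known. Primitives go back to Lax [12] and, in traffic flow, to Newell [13] and Daganzo [8]. Comparing them along characteristics is a technique of Dafermos [6, 7]. For $g=0$, Proposition 5.1 is an envelope theorem in the sense of Danskin [9]. The closest results of this type that we know concern variations of initial data for Hamilton–Jacobi equations [10] and of a flux limiter in the absence of a source [5]. In our setting the equation for $U$ is nonlocal, so their representation formulas do not apply. Our use of upper limits resembles [1]. The local inversion of characteristics, the sign argument in Lemma 5.3, the mass balance across a shock and the use of Sard's theorem are adapted from [6, 17, 19]. Transport of measures along generalized characteristics, used in §5.5, is as in [3, 18].

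The problem is formulated in §2, and §3 develops the structure of its solutions. The results are stated in §4 and proved in §5.

## 2. The switching problem

The controls form the open set

$$\Sigma=\{\sigma\in\mathbb R^{2n}:0<\sigma^1_{\rm off}<\sigma^1_{\rm on}<\dots<\sigma^n_{\rm off}<\sigma^n_{\rm on}<T\},$$

and $|\cdot|$ is the $\ell^1$-norm. We call $[\sigma^i_{\rm off},\sigma^i_{\rm on}]\times\{0\}$ the $i$-th *wall*. Its ends are the *off-* and *on-switching points*. As in [17], we assume the following throughout.

**(A1)** The flux satisfies $f\in C^2(\mathbb R)$, $\inf f''>0$ and $f(0)=f(1)=0$. The source $g$ is $C^1$ and affine in $y$, satisfies $g(\cdot,0)\ge0\ge g(\cdot,1)$, and vanishes for $|x|\le\varepsilon_g$, where $\varepsilon_g>0$. The datum $u_I:\mathbb R\to[0,1]$ is piecewise $C^1$ with finitely many break points.

By finite speed of propagation we may cut off $u_I$ and $g$, so that they have compact support in $x$. We put $\beta(t,x):=g_y$.

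During an on-phase, $y=y(\sigma)$ is the entropy solution on $\mathbb R$. During an off-phase $]\sigma^i_{\rm off},\sigma^i_{\rm on}[$ it solves the equation on $x<0$ with boundary datum $0$ and on $x>0$ with boundary datum $1$, in the sense of [2]. Each phase starts from the final state of the preceding one. A superscript $<i$ refers to the problem in which only the first $i-1$ off-phases are kept. The symmetry $(x,y)\mapsto(-x,1-y)$ exchanges the two sides of a wall and preserves (A1).

**Lemma 2.1.** *During an off-phase, $y|_{x<0}$ extended by $0$ is the entropy solution of a Cauchy problem with source $g\mathbf 1_{x<0}$. The same holds for $y|_{x>0}$ extended by $1$, with source $g\mathbf 1_{x>0}$. Moreover, $f(y(t,0\pm))=0$ for almost every $t$ in the phase.*

*Proof.* Let $z$ solve the first Cauchy problem, with datum $y(\sigma^i_{\rm off},\cdot)\mathbf 1_{x<0}$. Then $0\le z\le1$ and $\frac d{dt}\int_0^\infty z\,dx=f(z(t,0+))\le0$, so $z=0$ for $x>0$. The Rankine–Hugoniot condition gives $f(z(t,0-))=0$. Hence $f(z(t,0-))\ge f(k)$ for all $k\in[0,z(t,0-)]$, which is the boundary condition of [2] for the datum $0$. By uniqueness, $z=y$ for $x<0$. The other side is symmetric. ∎

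Thus $y\in C([0,T];L^1)$, $0\le y\le1$, $y(t,\cdot)\in BV$, and $y$ is a weak solution of (1.1) on the whole strip.

## 3. Structural properties of solutions

### 3.1 Rays and their labels

A *characteristic* is a Lipschitz curve $\xi$ with $\dot\xi\in[f'(y(t,\xi+)),f'(y(t,\xi-))]$ almost everywhere. It is *genuine* if $y(t,\xi-)=y(t,\xi+)$ almost everywhere.

**Proposition 3.1** (Dafermos [6]; see also [19, §4]). *Let $y$ be the bounded entropy solution of a Cauchy problem with $BV$ datum at time $t_0$, uniformly convex $C^2$ flux and $C^1$ source.*

*(i) For $t>t_0$ we have $y(t,x-)\ge y(t,x+)$. From every point with this property there is exactly one forward characteristic.*

*(ii) A genuine characteristic on $[t_1,t_2]$ is the first component of a solution of*

$$\dot\xi=f'(v),\qquad \dot v=g(t,\xi,v), \tag{3.1}$$

*and $y(t,\xi(t)\pm)=v(t)$ for $t_1<t<t_2$. At $t_1$ we have $y(t_1,\xi-)\le v\le y(t_1,\xi+)$, and at $t_2$ the reverse inequalities hold.*

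*(iii) The minimal and maximal backward characteristics through $(t,x)$, $t>t_0$, are genuine, with terminal values $y(t,x-)$ and $y(t,x+)$.*

By Lemma 2.1 this applies in every phase. A point off the walls with $t>0$ is a *continuity point* if $y(t,x-)=y(t,x+)$, and a *shock point* otherwise. Suppose that a backward genuine characteristic reaches a switching time off the walls. By (i) and (ii) it does so at a continuity point, and by (iii) it continues into the preceding phase.

A *ray* is a genuine characteristic that ends off the walls and has been continued backward until it first meets $t=0$ or a wall. That point is its *origin*. The only backward characteristic through a continuity point is its ray. This has two consequences away from the walls. No characteristic can run into the interior of a ray, and a characteristic that has met a shock point consists of shock points from then on.

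Apply (ii) at the origin, using the extensions of Lemma 2.1 during off-phases. A ray from $(0,z)$ has $u_I(z-)\le v\le u_I(z+)$. A ray that leaves a wall before $\sigma^i_{\rm on}$ starts with $v=y(t,0-)=0$ if it leaves to the left, and with $v=y(t,0+)=1$ if it leaves to the right. Hence the initial point $(t,\xi,v)$ of every ray lies on one of the following curves. The curve $\Lambda_0(s)$ is the graph of $u_I$ at $t=0$, with its jumps filled in, parametrized by arc length from left to right. For $i\ge1$,

$$\Lambda_i(s,\sigma)=\begin{cases}(\sigma^i_{\rm on}+s,\,0,\,0),&s\le0,\\ (\sigma^i_{\rm on},\,0,\,s),&0\le s\le1,\\ (\sigma^i_{\rm on}+1-s,\,0,\,1),&s\ge1.\end{cases}$$

We call $(i,s)$ the *label* of the ray. A *corner ray* is one that starts at a switching point with value $0$ or $1$. At most $4n$ labels belong to corner rays.

Let $(X_i,V_i)(t,s,\sigma)$ be the solution of (3.1) through $\Lambda_i(s,\sigma)$. It is $C^1$ on each side of the finitely many corners of $\Lambda_i$. Its one-sided $s$-derivatives are nontrivial solutions of the linearization of (3.1). Therefore

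$$\partial_t\partial_s^\pm X_i=f''(V_i)\,\partial_s^\pm V_i\neq0\quad\text{wherever }\partial_s^\pm X_i=0. \tag{3.2}$$

No ray starts at a downward jump of $u_I$, and $f'(0)<0<f'(1)$. Hence, along every ray,

$$\partial_s^\pm X_i>0\quad\text{shortly after the origin.} \tag{3.3}$$

A ray is *nonfocal* if $\partial_s^\pm X_i>0$ at its end point.

### 3.2 The potential

Define

$$U(t,x;\sigma)=\int_{-\infty}^x y(t,z)\,dz-\int_0^t\!\!\int_{-\infty}^0 g(s,z,y)\,dz\,ds,\qquad G(t,x;\sigma)=\int_0^xg(t,z,y)\,dz .$$

Then $U$ is Lipschitz in $(t,x)$, with $U_x=y$ and $U_t+f(y)=G$. Let

$$D(y,v)=f(y)-f(v)-f'(v)(y-v),$$

which is positive unless $y=v$. If $v$ is continuous and $\dot\xi=f'(v)$, then for either sign

$$U(t,\xi(t))\Big|_{t_1}^{t_2}=\int_{t_1}^{t_2}\Big(vf'(v)-f(v)+G(t,\xi)-D\big(y(t,\xi\pm),v\big)\Big)dt. \tag{3.4}$$

Indeed, the chain rule gives this along $\xi+\varepsilon$ for almost every $\varepsilon$, and we let $\varepsilon\to0\pm$. In particular $U_t(t,0)=-f(y(t,0\pm))$. Thus $U$ has a constant value $N_i(\sigma)$ on the $i$-th wall.

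For two controls put $W=U(\sigma')-U(\sigma)$. Since $g$ is affine, integration by parts gives $G(\sigma')-G(\sigma)=BW$, where

$$B\varphi(t,x):=\beta(t,x)\varphi(t,x)-\int_0^x\beta_x(t,z)\varphi(t,z)\,dz .$$

Note that $B\varphi=0$ for $|x|\le\varepsilon_g$, and that $|B\varphi(t,\cdot)|\le K\sup|\varphi(t,\cdot)|$ with a constant $K$.

**Lemma 3.2.** *Along every ray $\xi$ of $y(\sigma)$,*

$$W(t,\xi(t))\Big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}BW(t,\xi(t))\,dt. \tag{3.5}$$

*Moreover, $\|W\|_\infty\le C|\sigma'-\sigma|$.*

*Proof.* Subtract (3.4) for the two controls. The term $D$ vanishes for $\sigma$ and is nonnegative for $\sigma'$. This gives (3.5).

From any point, go back to $t=0$ along rays of $y(\sigma)$. Whenever the $i$-th wall is met, move down to its lower end and continue along a ray of $y^{<i}(\sigma)$. On the walls, $W_t=-f(y(t,0\pm;\sigma'))$. This vanishes outside a set of times of measure at most $|\sigma'-\sigma|$. Hence

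$$W(t,x)\le\max_{[0,1]}|f|\,|\sigma'-\sigma|+K\int_0^t\|W(s,\cdot)\|_\infty\,ds .$$

Exchange $\sigma$ and $\sigma'$ and apply Gronwall's lemma. ∎

**Lemma 3.3.** *Let $\sigma_k\to\sigma$ and $P_k\to P=(t,x)$, where $t>0$ and $P$ is off the walls of $\sigma$. If rays of $y(\sigma_k)$ end at $P_k$ with values tending to $\bar v$, then a ray of $y(\sigma)$ ends at $P$ with value $\bar v$. In particular, $y(t,x\pm;\sigma)$ is jointly continuous in $(t,x,\sigma)$ at every continuity point.*

*Proof.* On a short interval before $t$, the rays converge to a solution $(\xi,v)$ of (3.1). They satisfy (3.4) with $D=0$, and $U(\sigma_k)$ and $G(\sigma_k)$ converge uniformly by Lemma 3.2. So the integral of $D(y(t,\xi\pm;\sigma),v)$ vanishes, and $\xi$ is a genuine characteristic. ∎

Let $R(t,x)=\mathbf 1_{x>0}$ for $t\le0$. For $t>0$ let $R(t,x)$ be the projection of $(f')^{-1}(x/t)$ onto $[0,1]$.

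**Lemma 3.4.** *Suppose that*

$$y(t^*,0-;\bar\sigma)<1\quad\text{and}\quad y(t^*,0+;\bar\sigma)>0\quad\text{for some }t^*\in\,]\bar\sigma^i_{\rm off},\bar\sigma^i_{\rm on}[ . \tag{3.6}$$

*Then $y(t,x;\sigma)=R(t-\sigma^i_{\rm on},x)$ on a fixed neighborhood of $(\bar\sigma^i_{\rm on},0)$, for all $\sigma$ near $\bar\sigma$. In particular, (3.6) persists near $\bar\sigma$.*

*Proof.* Choose $\kappa\in\,]0,1[$ and $\delta\le\varepsilon_g$ with $y(t^*,\cdot;\bar\sigma)\le\kappa$ on $]-\delta,0[$. Take a small $\tau>0$ and then $0<\rho<\min\{\delta/2,\tau|f(\kappa)|/\kappa\}$. Follow a ray of $y(\sigma)$ back from $(t^*+\tau,-\rho)$.

Suppose that it reaches time $t^*$ at a point $z<0$ without meeting the wall. Then $z>-\delta$, and Lemma 3.2 gives $U(t^*,z)-\kappa z\ge N_i-C|\sigma-\bar\sigma|$. Along the ray, $U-\kappa x$ grows at the rate $(v-\kappa)f'(v)-f(v)\ge|f(\kappa)|$. So for $\sigma$ near $\bar\sigma$,

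$$U(t^*+\tau,-\rho)-N_i\ge\tau|f(\kappa)|-\kappa\rho-C|\sigma-\bar\sigma|>0 .$$

This contradicts $U_x\ge0$.

Hence the ray starts on the wall with $v=0$, and (3.4) gives $U(t^*+\tau,-\rho)=N_i$. Since $U_t=-f(y)\ge0$ at $x=-\rho$ and $U(t,-\rho)\le U(t,0)=N_i$, this equality persists until $\sigma^i_{\rm on}$. That is,

$$y=0\quad\text{on }[t^*+\tau,\sigma^i_{\rm on}]\times\,]-\rho,0[ . \tag{3.7}$$

The right side is symmetric. After $\sigma^i_{\rm on}$, the solution agrees locally with the Riemann solution. ∎

## 4. Shift-differentiability

### 4.1 Definitions

We write $[\varphi(x)]=\varphi(x-)-\varphi(x+)$, and $I(x,x')$ for the interval between $x$ and $x'$.

**Definition 4.1** ([17, 19]). A map $\sigma\mapsto\varphi(\sigma)\in BV(a,b)$ is *shift-differentiable* at $\sigma$ if there are points $a<x_1<\dots<x_N<b$ and a linear map $\delta\sigma\mapsto(\delta\varphi,\delta x)\in L^r(a,b)\times\mathbb R^N$, $r>1$, such that

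$$\Big\|\varphi(\sigma+\delta\sigma)-\varphi(\sigma)-\delta\varphi-\sum_j[\varphi(\sigma)(x_j)]\operatorname{sgn}(\delta x_j)\mathbf 1_{I(x_j,x_j+\delta x_j)}\Big\|_{L^1(a,b)}=o(|\delta\sigma|).$$

It is *continuously* shift-differentiable if, in addition, the linear map, the points $x_j$ and the values $\varphi(\sigma)(x_j\pm)$ depend continuously on $\sigma$.

A continuity point is a *shock generation point* if its forward characteristic consists of shock points immediately afterwards. Otherwise it lies in the interior of a ray, and we call it *regular*. A *shock interaction point* is a point where two different characteristics consisting of shock points merge.

**Definition 4.2.** A shock point is *nondegenerate* if it is not an interaction point and its two extreme rays are nonfocal and are not corner rays.

This is [17, Def. 5.1] in terms of labels. Centers of compression waves, which are also counted as generation points in [6], are degenerate by Lemma 5.4 below.

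Fix $\bar\sigma\in\Sigma$ and write $\bar y=y(\bar\sigma)$ and $O_i=(\bar\sigma^i_{\rm off},0)$. The following is assumption (A4) of [17].

**(A2)** For every $i$, condition (3.6) holds, $O_i$ is a regular point of $\bar y^{<i}$, and its ray does not start at an off-switching point.

We put $u_i=\bar y^{<i}(O_i)$.

### 4.2 Main results

**Theorem 4.3.** *Let (A1) and (A2) hold, and let $\bar t\in\,]\bar\sigma^n_{\rm on},T[$. Suppose that on $[a,b]$ the profile $\bar y(\bar t,\cdot)$ has no shock generation points and only finitely many shocks $a<\bar x_1<\dots<\bar x_N<b$, all nondegenerate. Consider $\sigma\mapsto y(\bar t,\cdot;\sigma)\in L^1(a,b)$.*

*(i) If no continuity point in $[a,b]$ has a ray starting at an off-switching point, this map is continuously shift-differentiable on a ball around $\bar\sigma$, for every $r\in\,]1,\infty[$.*

*(ii) Without this condition, it is shift-differentiable at $\bar\sigma$.*

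*In both cases the shifted points are the $\bar x_j$, and they continue to shock positions $x_j(\sigma)$ of class $C^1$. The variation $\delta y$ at $\bar\sigma$ is piecewise continuous, with break points among the $\bar x_j$ and the end points of corner rays. It vanishes at points whose ray does not start at an on-switching point.*

*(iii) Assume (A1), (A2), $f\in C^3$, $g\in C([0,T];C^2)$, and that $u_I$ is piecewise $C^2$. Then for almost every $t\in\,]0,T[$, the profile $\bar y(t,\cdot)$ has, off the walls, no shock generation points and locally finitely many shocks, all nondegenerate.*

**Remark 4.4.** This is [17, Thm. 4.6] with its misprints corrected. The printed statement distinguishes (i) and (ii) by on-switching points, whereas its proof uses off-switching points, as we do. With this reading, the edges of the rarefaction fans must be allowed as break points of $\delta y$. Also, (iii) cannot guarantee that prescribed end points $a,b$ are free of shocks, since shocks may be stationary.

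The printed version of (i) is in fact false. Take $f(y)=y(y-1)/2$, $g=0$, $u_I=\min\{\frac12,\frac1{10}|x-\frac12|\}$, $\sigma=(1+h,2)$, $\bar t=3$ and $[a,b]=[-\frac54,-\frac34]$. For $h=0$ the hypotheses hold, and no ray ending in $[a,b]$ meets $(2,0)$. In the coordinate $\zeta=x+(t-1)/2$, the unswitched solution near $\zeta=0$ is $\kappa\zeta/(1+\kappa t)$, where $\kappa=\operatorname{sgn}(\zeta)/10$. For $h\ne0$, a shock between this state and $0$ starts at $\zeta=h/2$ and arrives at

$$\zeta=\tfrac h2\sqrt{(1+3\kappa)/(1+\kappa+\kappa h)} .$$

Its derivative has different limits as $h\to0\pm$.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.3(ii),*

$$\hat J(\bar\sigma+\delta\sigma)-\hat J(\bar\sigma)=\int_a^b\psi_y(\bar y,y_d)\,\delta y\,dx+\sum_j\big(\psi(\bar y(\bar x_j-),d_j)-\psi(\bar y(\bar x_j+),d_j)\big)\delta x_j+o(|\delta\sigma|),$$

*where $\bar y=\bar y(\bar t,\cdot)$ and $d_j=y_d(\bar x_j\pm)$ for $\pm\delta x_j\ge0$. In case (i), $\hat J$ is $C^1$ near $\bar\sigma$ if $y_d$ is continuous near the $\bar x_j$.*

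To state the gradient formula, put

$$p^{\bar t}(x)=\mathbf 1_{[a,b]}(x)\int_0^1\psi_y\big(\bar y(\bar t,x+)+\tau[\bar y(\bar t,x)],y_d(x)\big)\,d\tau .$$

Define the adjoint state along forward characteristics $\eta$ of $\bar y$ by

$$p(t,\eta(t))=p^{\bar t}(\eta(\bar t))\exp\int_t^{\bar t}\beta(s,\eta(s))\,ds .$$

During an off-phase, $\eta$ follows the extension from Lemma 2.1 that belongs to its side.

**Theorem 4.6** (cf. [17, Thm. 4.8]). *Under the hypotheses of Theorem 4.3(ii), let $y_d$ be continuous at the $\bar x_j$. Then, for $t$ slightly larger than $\bar\sigma^i_{\rm on}$,*

$$\frac{\partial\hat J}{\partial\sigma^i_{\rm off}}=f(u_i)\big(p(\bar\sigma^i_{\rm off},0+)-p(\bar\sigma^i_{\rm off},0-)\big),\qquad \frac{\partial\hat J}{\partial\sigma^i_{\rm on}}=\int_0^1p\big(t,f'(v)(t-\bar\sigma^i_{\rm on})\big)f'(v)\,dv .$$

*The first expression is read as zero if $f(u_i)=0$.*

## 5. Proof of the main results

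### 5.1 Differentiability of the potential

In this subsection we assume only that, for every $i$, (3.6) holds and $O_i$ is a continuity point of $\bar y^{<i}$.

Let $\mathcal C$ be the set of continuity points of $\bar y$. For $P=(t,x)\in\mathcal C$, let $(\xi,v)$ be its ray and $\theta$ the time of its origin. By induction on $n$, we define $w:\mathcal C\to\mathbb R^{2n}$ through

$$w(P)=w_0(P)+\int_\theta^tBw(s,\xi(s))\,ds. \tag{5.1}$$

Here $w_0(P)=0$ if $\theta=0$. If the ray starts on the $i$-th wall, then

$$w_0(P)=\nu_i+f(v(\theta))\,e^i_{\rm on},\qquad \nu_i:=w^{<i}(O_i)-f(u_i)\,e^i_{\rm off},$$

where $e^i_{\rm on},e^i_{\rm off}$ are coordinate vectors and $w^{<i}$ is padded with zeros. The data are Borel in $P$, the ray lies in $\mathcal C$ after its origin, and each time slice of $\mathcal C$ has full measure. Picard iteration therefore gives a unique bounded Borel solution of this linear Volterra equation.

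**Proposition 5.1.** *For every $P\in\mathcal C$,*

$$U(P';\sigma')-U(P';\sigma)=w(P)\cdot(\sigma'-\sigma)+o(|\sigma'-\sigma|)\quad\text{as }(P',\sigma,\sigma')\to(P,\bar\sigma,\bar\sigma).$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $\delta\sigma=\sigma'-\sigma$ and $h=|\delta\sigma|$.

*Step 1: the walls.* By Lemma 3.3, $U^{<i}_t(t,0;\sigma')\to-f(u_i)$ as $(t,\sigma')\to(\bar\sigma^i_{\rm off},\bar\sigma)$. Together with the induction hypothesis, this gives

$$U^{<i}(\tau',0;\sigma')-U^{<i}(\tau,0;\sigma)=w^{<i}(O_i)\cdot\delta\sigma-f(u_i)(\tau'-\tau)+o(h) \tag{5.2}$$

whenever $\tau,\tau'\to\bar\sigma^i_{\rm off}$ and $\tau'-\tau=O(h)$. Taking the two off-switching times for $\tau$ and $\tau'$, we obtain

$$N_i(\sigma')-N_i(\sigma)=\nu_i\cdot\delta\sigma+o(h). \tag{5.3}$$

*Step 2: the origin of a ray.* Let

$$e(P)=\limsup_{(P',\sigma,\sigma')\to(P,\bar\sigma,\bar\sigma)}\frac{W(P')-w(P)\cdot\delta\sigma}{h}.$$

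The quotient changes sign when $\sigma$ and $\sigma'$ are exchanged. So $e(P)$ is also the upper limit of its absolute value. Let $E(t)$ be the supremum of $e$ over the points of $\mathcal C$ with time at most $t$. It is nondecreasing, and bounded by Lemma 3.2.

Take a sequence $(P_k,\sigma_k,\sigma_k')$ that realizes $e(P)$, with $\delta\sigma_k/h_k\to d$. Let $\xi_k$ be a ray of $y(\sigma_k)$ ending at $P_k$. By Lemma 3.3 these rays converge, as solutions of (3.1), to the ray $(\xi,v)$ of $P$. We claim that they can be followed back to times $\alpha_k\to\alpha\in[\theta,t[$ such that $Bw=0$ along $\xi$ on $]\theta,\alpha]$ and

$$W_k(\alpha_k,\xi_k(\alpha_k))/h_k\to w_0(P)\cdot d. \tag{5.4}$$

If $\theta=0$, take $\alpha_k=0$.

If $\xi$ starts at $(\bar\sigma^i_{\rm on},0)$, take $\alpha_k=\alpha$ slightly larger than $\theta$. By Lemma 3.4, near that point $U(t,x;\sigma)=N_i(\sigma)+\Phi(t-\sigma^i_{\rm on},x)$. Here $\Phi$ is a fixed function, and $\Phi_t=-f(R)$ is continuous for positive times. So (5.4) follows from (5.3).

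Otherwise $\xi$ starts lower on the $i$-th wall, with $v(\theta)\in\{0,1\}$, and is transversal to it. Let $\alpha_k\to\theta$ be the time at which $\xi_k$ reaches $x=0$. For both controls,

$$U(\alpha_k,0;\sigma)=U^{<i}(\min\{\alpha_k,\sigma^i_{\rm off}\},0;\sigma).$$

If $\theta>\bar\sigma^i_{\rm off}$, (5.4) is (5.3). If $\theta=\bar\sigma^i_{\rm off}$, then $f(u_i)=f(v(\theta))=0$, and (5.4) follows from (5.2).

*Step 3: Gronwall's lemma.* Apply (3.5) along $\xi_k$ from $\alpha_k$ to its end point, divide by $h_k$, and subtract the product of (5.1) with $d$. By (5.4) and Fatou's lemma,

$$e(P)\le\int_\alpha^t\limsup_k\Big|\frac{BW_k(s,\xi_k(s))}{h_k}-Bw(s,\xi(s))\cdot d\Big|\,ds\le K\int_0^tE(s)\,ds .$$

The last inequality holds because $(s,\xi(s))$ and almost every $(s,z)$ belong to $\mathcal C$. Thus $E(t)\le K\int_0^tE$, and $E=0$. ∎

### 5.2 Continuity points

From now on we assume (A2). In the next three lemmas, $(\bar t,\bar x)$ is any point off the walls with $0<\bar t<T$.

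**Lemma 5.2.** *Let a ray of $\bar y$ with label $(i,\bar s)$ end at $(\bar t,\bar x)$ with value $\bar v$, and suppose that it does not start at an off-switching point. For $\sigma$ near $\bar\sigma$, every ray of $y(\sigma)$ with terminal data $(t,x,v)$ near $(\bar t,\bar x,\bar v)$ has a label $(i,s)$ with $s$ near $\bar s$.*

*If the given ray is nonfocal, then $v=Y(t,x,\sigma)$ for a Lipschitz function $Y$, which is $C^1$ up to the boundary on each side of $x=X_i(t,\bar s,\sigma)$.*

*Proof.* Solutions of (3.1) depend continuously on their terminal data. This proves the first claim if the given ray starts at $t=0$, since it then keeps away from the walls. It also proves it if the ray starts inside a wall, since it is then transversal to that wall. If it starts at an on-switching point, nearby rays enter the neighborhood of Lemma 3.4. There the label is a continuous function of $(t-\sigma^i_{\rm on},x)$.

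In the nonfocal case, solve $x=X_i(t,s,\sigma)$ for $s$ on each side of $\bar s$, and put $Y=V_i(t,s,\sigma)$. ∎

Outside the fans $0\le s\le1$, $i\ge1$, a change of $\sigma$ merely reparametrizes $\Lambda_i$. Hence

$$\partial_\sigma Y=\partial_\sigma V_i-\frac{\partial_sV_i}{\partial_sX_i}\,\partial_\sigma X_i\quad\text{inside a fan},\qquad \partial_\sigma Y=0\quad\text{outside the fans}. \tag{5.5}$$

**Lemma 5.3.** *Let $(\bar t,\bar x)$ be a regular point of $\bar y$.*

*(i) If its ray does not start at an off-switching point, the ray is nonfocal, and $y(t,x;\sigma)=Y(t,x,\sigma)$ near $(\bar t,\bar x,\bar\sigma)$.*

*(ii) In any case, $\bar y(\bar t,\cdot)$ is Lipschitz near $\bar x$, and $|y(\bar t,x;\sigma)-\bar y(\bar t,x)|\le C|\sigma-\bar\sigma|$ near $(\bar x,\bar\sigma)$.*

*Proof.* (i) Extend the ray $\xi$ to a continuity point at a time $t_1>\bar t$. By Lemmas 3.3 and 5.2, rays ending at $(t_1,\xi(t_1)\pm\varepsilon)$ have labels $(i,s^\pm_\varepsilon)$ with $s_\varepsilon^\pm\to\bar s$. They stay on their respective sides of $\xi$, so (3.3) gives $\pm(s^\pm_\varepsilon-\bar s)>0$. It follows that $\partial_s^\pm X_i(t,\bar s,\bar\sigma)\ge0$ between the origin and $t_1$. By (3.2), there is no zero in the interior of this interval. Now apply Lemmas 3.3 and 5.2.

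(ii) By (i) and symmetry, we may assume that $\xi$ starts at $O_i$ with value $0$. Call its label $(i,s_2)$. Continued backward, it is the ray of $\bar y^{<i}$ through $O_i$, with some label $(j,s_1)$. By (A2) and (i), $\partial_s^\pm X_j(\bar\sigma^i_{\rm off},s_1,\bar\sigma)>0$.

Let $h=|\sigma-\bar\sigma|$. A ray of $y(\sigma)$ close to $\xi$ reaches $x=0$ at a time close to $\bar\sigma^i_{\rm off}$. If this time is at least $\sigma^i_{\rm off}$, its label is $(i,s)$ with $s\ge s_2-h$. Otherwise, by Lemma 5.2 for $y^{<i}$, its label is $(j,s)$ with $s$ near $s_1$. In that case $X_j(\sigma^i_{\rm off},s,\sigma)<0$, which forces $s\le s_1+Ch$. Either way, the ray is within $Ch$ of a member, with small $q$, of the spliced family

$$(X,V)(t,q)=\begin{cases}(X_j,V_j)(t,s_1+q,\bar\sigma),&q\le0,\\ (X_i,V_i)(t,s_2+q,\bar\sigma),&q\ge0.\end{cases}$$

For $h=0$ it is itself a member. This family satisfies (3.2) and (3.3), so the argument of (i) gives $\partial^\pm_qX(\bar t,0)>0$. Hence $q\mapsto(X,V)(\bar t,q)$ is locally a Lipschitz graph, namely that of $\bar y(\bar t,\cdot)$. The point $(x,y(\bar t,x;\sigma))$ lies within $Ch$ of this graph. ∎

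By (i), $O_i$ remains a continuity point of $y^{<i}(\sigma)$, with $\bar\sigma^i_{\rm off}$ replaced by $\sigma^i_{\rm off}$, for all $\sigma$ near $\bar\sigma$. Condition (3.6) persists as well. So *Proposition 5.1 holds at every control near $\bar\sigma$*.

### 5.3 Shock points

**Lemma 5.4.** *Let $(\bar t,\bar x)$ be a nondegenerate shock point, and let $Y_l,Y_r$ be the functions that Lemma 5.2 assigns to its extreme rays $\xi_l,\xi_r$. No other ray ends at this point. There is a $C^1$ function $x_s$ with $x_s(\bar\sigma)=\bar x$ such that, near $(\bar x,\bar\sigma)$,*

$$y(\bar t,x;\sigma)=\begin{cases}Y_l(\bar t,x,\sigma),&x<x_s(\sigma),\\ Y_r(\bar t,x,\sigma),&x>x_s(\sigma).\end{cases} \tag{5.6}$$

*Proof.* Suppose that a third ray $\xi_m$ ends at the point. At a time slightly before $\bar t$, start a forward characteristic strictly between $\xi_l$ and $\xi_m$, very close to $\xi_l$. It is trapped and ends at $(\bar t,\bar x)$. If it were genuine, Lemma 5.2 would give it the terminal value of $\xi_l$, and it would coincide with $\xi_l$. So it consists of shock points near its end. The same construction between $\xi_m$ and $\xi_r$ shows that $(\bar t,\bar x)$ is an interaction point, a contradiction.

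By Lemma 3.3, every ray of $y(\sigma)$ ending near $(\bar t,\bar x)$ is therefore close to $\xi_l$ or to $\xi_r$. Its terminal value is accordingly $Y_l$ or $Y_r$. Since rays do not cross, those of the first kind end to the left of those of the second kind. This gives (5.6) with a threshold $x_s(\sigma)$, and $x_s(\sigma)\to\bar x$ by Lemma 3.3.

Fix $x_l<\bar x<x_r$ close to $\bar x$. Then

$$\int_{x_l}^{x_s(\sigma)}Y_l(\bar t,x,\sigma)\,dx+\int_{x_s(\sigma)}^{x_r}Y_r(\bar t,x,\sigma)\,dx=U(\bar t,x_r;\sigma)-U(\bar t,x_l;\sigma).$$

The points $x_l,x_r$ are continuity points for all $\sigma$ near $\bar\sigma$. By Proposition 5.1 the right side is strictly differentiable at each such $\sigma$, and hence is $C^1$. The left side is a $C^1$ function of $(x_s,\sigma)$ whose $x_s$-derivative is $Y_l-Y_r>0$. The implicit function theorem applies. ∎

### 5.4 Proof of Theorem 4.3 and Corollary 4.5

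*Proof of (i), (ii) and the corollary.* Cover $[a,b]$ by finitely many of the neighborhoods from Lemmas 5.3 and 5.4. Let $\sigma=\bar\sigma$ or, in case (i), any control near $\bar\sigma$. Put

$$h=|\delta\sigma|,\qquad \Delta=y(\bar t,\cdot;\sigma+\delta\sigma)-y(\bar t,\cdot;\sigma),\qquad \Delta_j=x_j(\sigma+\delta\sigma)-x_j(\sigma).$$

The two lemmas show that

$$\Delta-\sum_j[y(\bar t,x_j(\sigma);\sigma)]\operatorname{sgn}(\Delta_j)\mathbf 1_{I(x_j(\sigma),x_j(\sigma)+\Delta_j)}=O(h) \tag{5.7}$$

uniformly on $[a,b]$. For all but finitely many $x$, the left side equals $\delta y(x)+o(h)$, where $\delta y=\partial_\sigma Y\cdot\delta\sigma$ is given by (5.5). By dominated convergence it equals $\delta y+o(h)$ in $L^1$. Replacing $\Delta_j$ by $\delta x_j=x_j'(\sigma)\cdot\delta\sigma$ costs $o(h)$ in $L^1$. This is shift-differentiability.

The description of $\delta y$ follows from (5.5). One-sided limits exist at the break points because the one-sided derivatives of $X$ with respect to the label are positive there.

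In case (i), $\partial_\sigma y(\bar t,x;\sigma)$ is bounded, and it is continuous at each $\sigma$ for all but finitely many $x$. So it is continuous with values in $L^r$ for $r<\infty$. The positions $x_j$, their derivatives and the one-sided states are continuous by Lemma 5.4.

For the corollary, use (5.7). Outside the intervals appearing there, expand $\psi$ to first order. On these intervals, whose length is $O(h)$, the two states converge to the two sides of the shock. The same expansion holds at nearby controls in case (i), and its coefficients are continuous if $y_d$ is continuous near the $\bar x_j$. ∎

*Proof of (iii).* We discard three null sets of times.

First, consider the finitely many labels that are corners of $\Lambda_0$ or belong to corner rays. The maximal ray with such a label contains at most one nonregular point after its origin, namely its end. We discard these times.

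Second, there are only countably many interaction points. Choose a rational point between the extreme rays of a point on each of the two merging shocks, close to that shock. The forward characteristics from these two rational points first meet at the interaction point, so they determine it.

Third, for the remaining labels $\partial_sX_i$ is $C^1$ in $(t,s)$. By (3.2), its zero set is locally a $C^1$ graph $t=\tau(s)$. We discard the critical values of these functions, a null set by Sard's theorem. The other zeros have $\partial_s^2X_i\ne0$ and lie on countably many $C^1$ graphs $s=s(t)$. On each of them, $c(t)=X_i(t,s(t))$ satisfies $\dot c=f'(v)$ with $v(t)=V_i(t,s(t))$. Comparing the two signs in (3.4) gives

$$D(\bar y(t,c-),v)=D(\bar y(t,c+),v)$$

for almost every $t$. We discard the exceptions.

At a remaining time, suppose that an extreme ray through a nonregular point has $\partial_sX_i=0$ there. One side of the last identity vanishes, hence both do, and the point is a continuity point. By Lemmas 3.3 and 5.2, $X_i(t,\cdot)$ then maps every neighborhood of the label onto a neighborhood of the point. This is impossible at a strict local extremum.

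Since $\partial_sX_i>0$ in the interior of the ray by Lemma 5.3, all these rays are nonfocal. Thus every shock is nondegenerate. A nonregular continuity point cannot occur either, since $\bar y=Y$ would be continuous in a neighborhood of it. By Lemmas 5.3 and 5.4, shocks do not accumulate off the walls.

Finally, we exclude accumulation at a wall. Let $t_0$ be the infimum of the times in the off-phase at which $\bar y(t,0-)<1$. For $t>t_0$, (3.7) shows that $\bar y(t,\cdot)=0$ just left of the wall. For $t<t_0$, the minimal backward characteristics from the points $(t',0)$, $t<t'<t_0$, show that $\bar y(t,\cdot)=1$ there. The right side is symmetric. ∎

### 5.5 Proof of Theorem 4.6

Fix $\delta\sigma$. We solve (5.1) by moving signed particles along forward characteristics.

- If $f(u_i)\neq0$, release two particles of masses $\pm f(u_i)\delta\sigma^i_{\rm off}$ at $(\bar\sigma^i_{\rm off},0\pm)$.
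- At $(\bar\sigma^i_{\rm on},0)$, release a particle of mass $f'(v)\,dv\,\delta\sigma^i_{\rm on}$ along each ray with initial value $v\in\,]0,1[$.

Each release has total mass zero. Afterwards, each mass grows at the relative rate $\beta$. Let $\mu_t$ be the resulting measure at time $t$.

A particle on the left of a wall never enters $x>0$, where the left extension has speed $f'(0)<0$. Nor can it be at a point $(t,0)$ with $t>\bar\sigma^i_{\rm off}$ and $\bar y(t,0-)=0$, because the only backward characteristic of the extension through that point comes from $x>0$. The right side is symmetric. By Lemma 3.4, no older particle reaches an on-switching point.

A particle at a continuity point has followed the ray of that point. Hence, by (A2) and induction on $j$, at most one older particle reaches $O_j$, and it belongs to a fan. We discard these finitely many particles, which have measure zero. All motions are then well defined, and $\mu_t$ has no atoms at continuity points. Put

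$$m(t,x)=\mu_t(]-\infty,x[)-\int_0^t\!\!\int_{z<0}\beta\,d\mu_s\,ds .$$

We show by induction on $n$ that $m=w\cdot\delta\sigma$ on $\mathcal C$. No particle crosses a ray $\xi$, and each later release takes place entirely on one side of it. Thus Fubini's theorem gives

$$\frac d{dt}m(t,\xi(t))=\int_{z<\xi(t)}\beta\,d\mu_t-\int_{z<0}\beta\,d\mu_t=Bm(t,\xi(t)).$$

During the $i$-th off-phase, the total mass of the left particles minus the double integral in $m$ is constant. Its value is

$$m^{<i}(O_i)-f(u_i)\delta\sigma^i_{\rm off}=\nu_i\cdot\delta\sigma .$$

A ray that leaves this wall with value $v$ has exactly these particles on its left. If it starts at the on-switching point, it also has on its left the fan particles with smaller values, whose mass is $f(v)\delta\sigma^i_{\rm on}$. So $m$ solves (5.1) multiplied by $\delta\sigma$, and uniqueness proves the claim.

By Proposition 5.1 and Theorem 4.3, for every continuity point $x\in[a,b]$,

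$$\mu_{\bar t}([a,x[)=\big(w(\bar t,x)-w(\bar t,a)\big)\cdot\delta\sigma=\int_a^x\delta y\,dz+\sum_{\bar x_j<x}[\bar y(\bar t,\bar x_j)]\,\delta x_j .$$

This determines $\mu_{\bar t}$ on $[a,b]$, and Corollary 4.5 becomes $\hat J'(\bar\sigma)\cdot\delta\sigma=\int p^{\bar t}\,d\mu_{\bar t}$. Each particle contributes its initial mass times the value of $p$ at its release.

If $f(u_i)\ne0$, each extension has a downward jump at $O_i$. The resulting shock absorbs the characteristics that start near $O_i$, within a time that tends to zero with their distance from $O_i$. So the values of $p$ for the two particles are the one-sided limits $p(\bar\sigma^i_{\rm off},0\pm)$. This gives both formulas. ∎

## 6. Conclusion

Under the hypotheses of [17], shift-differentiability follows from the comparison inequality (3.5) and the local inversion of characteristics. The history of the shocks enters the derivative only through the Volterra equation (5.1). The affine form of the source is what makes $G(\sigma')-G(\sigma)$ a fixed bounded linear function of $W$. We make no claim for sources that are nonlinear in $y$, or for switching at a shock.
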